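# Ballot Length in Instant Runoff Voting, One Candidate at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The winner of an instant runoff election can depend on the *ballot length*, the number of candidates each voter may rank. Tomlinson, Ugander, and Kleinberg determined which sequences of winners can arise when voters report prefixes of fixed rankings and tie-breaking never affects the winner. With $k\ge 3$ candidates numbered in their untruncated elimination order, the only constraint is that the winner at each length $h<k$ has a number greater than $h$. Every such sequence arises with $2k^2-2k$ voters, and with 9 when $k=3$. We give a short proof of this theorem, including the exact voter counts, by induction on the number of candidates. Each step inserts a new candidate in the first or second position of every ballot, and no vote transfers need to be computed. The same step proves their conjecture that all these sequences also arise when voters rank every candidate, using $3k^2-3k$ voters, or $k(k-1)(2k-3)/2$ voters if no two tallies may ever tie.

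## Introduction

In instant runoff voting (IRV), voters rank candidates and the count proceeds in rounds. Each ballot supports its highest-ranked remaining candidate, the candidate with the least support leaves the race, and the last one left wins. Jurisdictions often cap the number of candidates a voter may rank: Minneapolis has used a cap of three, and New York City a cap of five. A cap of one turns IRV into plurality voting, so the choice of cap can change the result.

How freely can the result change? Tomlinson, Ugander, and Kleinberg (2023), henceforth TUK, answered this question completely. Ties aside, the first $h$ candidates eliminated without a cap cannot win at ballot length $h$, and there is no other obstruction. Their proof builds the whole election at once. It prescribes the votes transferred at each elimination, with exceptions for the current leader, the next leader, and the next loser. It then checks that enough ballots are available and follows the count at lengths $1$, $2$, and $h>2$, the last by an induction over rounds.

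**Overview of Results.** We reprove this characterization with the same voter counts (Theorem 1), using induction over candidates. Suppose a new candidate is written first or second on every ballot of an election. Once that candidate is eliminated, the new ballots cut to length $h$ are exactly the old ballots cut to length $h-1$. If the newcomer loses the first round, the old winner sequence therefore moves back one place. Meanwhile, the choice between first and second position lets us pick the winner at length one. Only first-place votes need to be counted, and there are no cases according to the winner sequence.

Insertion also turns complete rankings into complete rankings. As a result, every feasible sequence arises with full ballots, as TUK conjectured (Theorem 2). This takes $3k^2-3k$ voters, or $k(k-1)(2k-3)/2$ if all ties are forbidden. The latter is the number of voters in TUK's separate tie-free construction, which uses partial ballots.

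## Related work

Voters may shorten their rankings by choice, which raises questions of indeterminacy (Saari and Van Newenhizen 1988) and of strategy (Baumeister et al. 2012). Our subject is a limit imposed on all voters. Kilgour, Grégoire, and Foley (2020) and Ayadi et al. (2019) studied such limits in simulated and real elections. Dickerson, Martin, and McCune (2023) examined 1171 elections and found that limits of three or more seldom change the winner. On the worst-case side, Saari (1989) showed that the plurality rankings of different subsets of candidates can be prescribed independently. That result is similar in spirit, but it does not concern truncated ballots.

The closest work is TUK's, whose Theorem 2 is our Theorem 1. We know of no other proof of it. We keep their argument for necessity, their first-round tallies, and their idea of using eliminated candidates to occupy ballot positions, so our elections resemble theirs. What is new is the recursive construction, which removes the need to design the transfers or to verify the later rounds. For full ballots, TUK controlled the winners at roughly the first half of the lengths, and found examples with $k-1$ different winners for $4\le k\le 10$ by linear programming. Our proofs do not rely on any cited result.

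## Preliminaries

There are $k$ candidates, $1,\dots,k$. A *ballot* is a nonempty list of distinct candidates. It is *full* if it lists all of them and *partial* otherwise. A *profile* is a multiset of ballots, one per voter.

In each round of the IRV *count*, a ballot is a vote for its first remaining candidate, if it has one. A candidate's *tally* is their number of votes, and a candidate with the smallest tally is eliminated. The count *at length $h$* is the count after every ballot is cut to its first $h$ entries. For $h\ge k$, this is the untruncated count.

Following TUK, a profile is *consequential-tie-free* if the winner at each length is the same however ties are broken. It is *tie-free* if the remaining candidates have distinct tallies in every round at every length.

A sequence of candidates $w=(w_1,\dots,w_{k-1})$ is *feasible* if $w_h>h$ for every $h$. A profile *realizes* $w$ if, however ties are broken,

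- the untruncated count eliminates candidates in increasing order, and
- the count at length $h$ elects $w_h$, for $h=1,\dots,k-1$.

Such a profile is in particular consequential-tie-free. We use the same terms for candidates $i,\dots,k$ by shifting labels. For example, a profile on $2,\dots,k$ that realizes $(w_2,\dots,w_{k-1})$ elects $w_h$ at length $h-1$.

## Worst-case winner sequences

We first show how to add one candidate to an election, and with it one entry to the front of the winner sequence.

**Lemma 1.** *Let $k\ge2$, let $w$ be feasible, and let $Q$ be a profile of $n$ ballots on candidates $2,\dots,k$ that realizes $(w_2,\dots,w_{k-1})$. Let $t_1,\dots,t_k$ be nonnegative integers with sum $n$, of which $t_1$ is the unique smallest and $t_{w_1}$ is the unique largest. Suppose each $j\ge2$ has at least $t_j$ first-place votes in $Q$. Then candidate $1$ can be inserted into every ballot so that the resulting profile realizes $w$ and has first-place tallies $t_1,\dots,t_k$.*

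*Proof.* For each $j\ge 2$, choose $t_j$ ballots that begin with $j$ and insert candidate $1$ second on them. Insert candidate $1$ first on the remaining $t_1$ ballots. This gives the required first-place tallies.

At length $1$ no vote is ever transferred, so $w_1$ wins. At any length $h\ge2$, candidate $1$ is eliminated first. Candidate $1$ is among the first $h$ entries of every ballot, and deleting them leaves the first $h-1$ entries of the original ballot. The count therefore continues as the count of $Q$ at length $h-1$. It elects $w_h$ for $2\le h<k$, and it eliminates candidates in increasing order for $h=k$. ∎

The characterization follows by applying this step repeatedly.

**Theorem 1** (TUK). *Let $k\ge3$.*

*(a) If the candidates of a consequential-tie-free profile are numbered in an untruncated elimination order, with the winner last, then the winners at lengths $1,\dots,k-1$ form a feasible sequence.*

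*(b) Every feasible sequence is realized by a consequential-tie-free profile of exactly $2k^2-2k$ partial ballots. For $k=3$, it is also realized by one of $9$ partial ballots.*

*Proof.* (a) While fewer than $h$ candidates have been eliminated, the first remaining candidate on a ballot lies within its first $h$ entries, so cutting to length $h$ changes no tally. The count at length $h$ can thus begin by eliminating $1,\dots,h$. Its winner does not depend on tie-breaking, and so is greater than $h$.

(b) We prove by induction on $k\ge2$ that every feasible $w$ is realized by $2k(k-1)$ partial ballots that give each candidate at least $2k-3$ first-place votes. For $k=2$, take one ballot $(1)$ and three ballots $(2)$.

For $k\ge3$, take such a profile on candidates $2,\dots,k$ for the feasible sequence $(w_2,\dots,w_{k-1})$. For each $j\ge2$, add four ballots $(j)$. This raises every remaining candidate's tally by four in every round at every length, so the same sequence is realized. There are now
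$$2(k-1)(k-2)+4(k-1)=k(2k-2)$$
ballots, and each candidate is first on at least $(2k-5)+4=2k-1$ of them. Hence Lemma 1 applies with
$$t_1=2k-3,\qquad t_{w_1}=2k-1,\qquad t_j=2k-2\ \text{ for all other } j.$$
Every ballot still omits one of $2,\dots,k$, so the induction is complete.

For nine voters and $k=3$, we have $w_1\in\{2,3\}$ and $w_2=3$. Take two ballots $(1,3)$, three ballots $(2)$, three ballots $(3)$, and one ballot $(w_1)$. At length $1$, candidate $w_1$ wins. At greater lengths, candidate $1$ is eliminated and candidate $3$ then has at least five of the nine votes. ∎

The four added ballots explain why no cases arise. They lift every old candidate to at least $2k-1$ votes, the tally that the new leader needs. We can then make anyone the leader by handing first places to the newcomer, whose elimination returns each of those votes to where it came from.

Table 1 carries out the construction for $w=(2,3,4)$. In the final profile, candidate 2 wins at length one with 7 votes. Candidate 3 wins at length two by 9 votes to 8, and candidate 4 wins at length three by 11 votes to 9.

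| Step | Ballots | First-place votes for 1, 2, 3, 4 |
|---|---|---|
| Start | 1×(3), 3×(4) | –, –, 1, 3 |
| Add four each | 5×(3), 7×(4) | –, –, 5, 7 |
| Insert 2 | 3×(2,4), 5×(3,2), 4×(4,2) | –, 3, 5, 4 |
| Add four each | the previous row, 4×(2), 4×(3), 4×(4) | –, 7, 9, 8 |
| Insert 1 | 3×(1,3), 2×(1,4), 3×(2,1,4), 4×(2,1), 5×(3,1,2), 1×(3,1), 4×(4,1,2), 2×(4,1) | 5, 7, 6, 6 |

*Table 1: Building a 24-voter profile with three different winners.*

### Full ballots and ties

The proof of Theorem 1 is now complete, and we turn to a further use of the lemma. The profiles above are partial only because of the single-name ballots supplied along the way. If we start with one candidate and enough voters, we never need to add any.

**Theorem 2.** *For $k\ge3$, every feasible sequence is realized by*

*(a) a tie-free profile of exactly $n=k(k-1)(2k-3)/2$ full ballots, and*

*(b) a consequential-tie-free profile of $n$ full ballots, for every $n\ge3k^2-3k$.*

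*Proof.* Let $T_1=(n)$. For $2\le m\le k$, we will find a list $T_m$ of $m$ nonnegative integers with sum $n$, having a unique smallest and a unique largest entry, such that
$$\max T_m\le\min T_{m-1}.\tag{1}$$

Given these lists, start with $n$ ballots $(k)$, which realize the empty sequence on the single candidate $k$. Insert candidates $i=k-1,\dots,1$ in turn by Lemma 1. When inserting $i$, use the tallies $T_{k-i+1}$, giving the smallest to $i$, the largest to $w_i$, and the rest to the other candidates in any order. By (1), each old candidate has enough first-place votes. The final ballots are full and realize $w$.

If each list has distinct entries, the profile is also tie-free, by induction. Indeed, in the proof of Lemma 1, every round either gives each remaining candidate $j$ the tally $t_j$ or is a round of a count of $Q$.

(a) Consider the $m$ numbers, spaced one apart,
$$\frac nm-\frac{m-1}2,\ \dots,\ \frac nm+\frac{m-1}2 .$$
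Their sum is $n$, so their common fractional part is $r/m$ for an integer $0\le r<m$. Form $T_m$ by rounding the largest $r$ of them up and the others down. Its entries are distinct and sum to $n$. Condition (1) says that $\lceil x\rceil\le\lfloor y\rfloor$, where
$$x=\frac nm+\frac{m-1}2,\qquad y=\frac n{m-1}-\frac{m-2}2 .$$
For $m=k$, this holds because $x=y=(k-1)^2$. For $m<k$, it holds because
$$y-x=\frac{n}{m(m-1)}-\frac{2m-3}2\ \ge\ \frac{2k-3}2-\frac{2m-3}2\ \ge\ 1 .$$
Finally, $\min T_k=(k-1)(k-2)>0$, so by (1) all entries are positive.

(b) Split $n$ into $m$ integer parts as evenly as possible. Form $T_m$ by moving one unit from a smallest part to a different part of largest size. The unique smallest entry is then $\lfloor n/m-1\rfloor\ge0$, and the unique largest is $\lceil n/m+1\rceil$. Condition (1) follows from
$$\Big(\frac n{m-1}-1\Big)-\Big(\frac nm+1\Big)=\frac{n}{m(m-1)}-2\ \ge\ 1 .\qquad ∎$$

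For comparison, TUK showed that $k-1$ different winners require at least $2k^2-2k$ voters in a consequential-tie-free profile with $k>3$, and at least 9 with $k=3$ (their Theorem 1). In a tie-free profile with $k\ge3$, they require at least $k(k-1)(2k-3)/2$ voters (their Theorem 7). For the sequence $(2,3,\dots,k)$, the voter count in Theorem 2(a) is therefore optimal, even among tie-free profiles that may use partial ballots.

## Discussion

Eliminating a candidate who is near the top of every ballot costs each voter exactly one ranking slot. An election with $k$ candidates at length $h$ then becomes an election with $k-1$ candidates at length $h-1$. This one reduction gives the constructions for partial ballots, for full ballots, and for tie-free profiles.

Two questions remain. First, how many full ballots are needed to realize every feasible sequence when inconsequential ties are allowed? For $k>3$, the answer lies between $2k^2-2k$ and $3k^2-3k$. Second, insertion need not preserve single-peaked or single-crossing preferences, so our argument does not address TUK's question of how many different winners those restrictions permit.
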